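# Per-Symbol Error Constraints over the AWGN Channel Are Convex in the Gram Matrix of the Constellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constellations for the additive white Gaussian noise channel are usually designed through the minimum distance, the union bound, or the mutual information, because the exact error probability is not convex. We show that the exact problem nevertheless has a convex structure. Let $\varepsilon_i$ be the conditional error probability of symbol $i$. The pairs formed by a Gram matrix and a vector $(\sqrt{-\ln(1-\varepsilon_i)})_i$ that some detector achieves make up a convex set, for every constellation size and signal-to-noise ratio. Design for prescribed per-symbol error probabilities, and minimax design, are therefore convex problems when the dimension is free or when a fixed constellation is linearly transformed. For arbitrary input distributions, the symbol error probability of the maximum a posteriori detector satisfies the convexity inequality between any two constellations whose conditional error probabilities are at most $1-e^{-1/2}\approx0.39$. This constant cannot be raised above $1/2$. Applications include an exact optimality condition for nonequally likely symbols at low error probability and in unrestricted dimension, and convex power allocation for binary linear codes.

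## I. Introduction

The search for the constellation with the smallest symbol error probability (SEP) over the additive white Gaussian noise (AWGN) channel goes back at least to Gilbert [1]. When symbols are not equally likely, the optimal receiver is the maximum a posteriori (MAP) detector. Alvarado, Agrell, and Brännström [2] determined its error probability at asymptotically high signal-to-noise ratio (SNR), for any fixed constellation and input distribution. They showed that the maximum likelihood (ML) detector is in general worse by a constant factor, and they left the optimization of the constellation open.

At a finite SNR, few global results are available for this optimization. The binary case with unequal probabilities is solved [3], while larger constellations are designed by local search [4], [5]. For equally likely signals of equal energy, Mulgund recently proved that the regular simplex is optimal [6]. Under an average energy constraint, Steiner showed that it need not be [7]. His example also implies that the sublevel sets of the SEP are not convex in the Gram matrix.

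Two kinds of convexity are known. Mutual information is concave in the Gram matrix of a linear precoder [8], [9]. For error probabilities, Loyka, Kostina, and Gagnon [10] considered a fixed constellation, ML detection, and a scalar SNR. They proved log-concavity of each conditional probability of correct detection. They also proved convexity of the SEP in at most two dimensions, and at high SNR in general. To our knowledge, no corresponding result is available for arbitrary finite constellations whose shape varies.

In this paper, we prove such a result. Suppose that two constellations achieve two vectors of conditional error probabilities. Then the average of their Gram matrices achieves the average of those vectors, taken on the scale $\sqrt{-\ln(1-\varepsilon)}$. No symmetry or SNR assumption is needed. This has four consequences.

1. The Gram matrices that meet prescribed per-symbol error probabilities form a convex set.
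2. For any input distribution, the MAP SEP obeys the convexity inequality between constellations whose conditional error probabilities are at most $1-e^{-1/2}$.
3. At low SEP, an affinely independent constellation is optimal among constellations of all dimensions with the same energy if and only if an explicit balance condition holds on its decision boundaries.
4. Superimposing several constellations never gives a smaller minimax joint error probability than sending them in orthogonal dimensions.

Averaging Gram matrices can increase the rank. The results thus cover free design in unrestricted dimension and linear transformations of a fixed constellation. They do not cover the free placement of points in a prescribed low dimension.

Section II describes the model. Section III gives two second-order bounds, from which Section IV derives the main results. Section V concludes. The proofs are in the Appendices.

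## II. Preliminaries

### A. System Model

The channel output is $Y=X+Z$. The input belongs to a constellation $\mathcal X=(x_1,\dots,x_M)$ in $\mathbb R^N$, with $M\ge2$, and $Z\sim\mathcal N(0,\sigma^2I)$ is independent of $X$. The transition density is $f(y|x)$. Points are allowed to coincide.

The input probabilities are $p_i>0$, the smallest of them is $p_{\min}$, and the average energy is $E_{\rm s}=\sum_ip_i\|x_i\|^2$. We write $\delta_{ij}=\|x_i-x_j\|$. For matrices, $\|\cdot\|$ is the Frobenius norm.

The Gram matrix is $G=(\langle x_i,x_j\rangle)$. Both $\delta_{ij}^2$ and $E_{\rm s}$ are linear in $G$. Given two constellations $(x_i^0)$ and $(x_i^1)$, the matrix

$$G_t=(1-t)G_0+tG_1,\qquad 0\le t\le1, \tag{1}$$

is realized by the points $(\sqrt{1-t}\,x_i^0,\sqrt t\,x_i^1)$. If $x_i^k=A_kx_i$ are linear images of one constellation in $\mathbb R^N$, then $G_t$ is also realized in $\mathbb R^N$, by the points $((1-t)A_0^{\mathsf T}A_0+tA_1^{\mathsf T}A_1)^{1/2}x_i$.

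### B. Error Probability

Detectors may be randomized and may declare an erasure, which counts as an error. Let $c_i$ be the probability of a correct decision when symbol $i$ is sent, and let $\varepsilon_i=1-c_i$. The vector $c$, or equivalently $\varepsilon$, is *achievable* if some detector produces it. Achievability depends only on the ratios $\delta_{ij}/\sigma$.

The achievable vectors $c$ form a compact convex subset of $[0,1]^M$, which is closed under decreasing coordinates. For weights $p_i\ge0$, the MAP rule maximizes $\sum_ip_ic_i$. Hence $c\in[0,1]^M$ is achievable if and only if

$$\sum_ip_ic_i\le F(p):=\int\max_i p_if(y|x_i)\,dy\qquad\text{for all }p\ge0. \tag{2}$$

Since $F$ is continuous in the points, achievability is preserved under limits.

The MAP SEP is $P^{\rm map}=1-F(p)$. The minimax error probability $P^{\rm mm}$ is the least achievable value of $\max_i\varepsilon_i$. By (2), $1-P^{\rm mm}$ is the minimum of $F$ over probability vectors. We use the notation

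$$\rho(\varepsilon)=\sqrt{-\ln(1-\varepsilon)},\qquad \varepsilon_*=1-e^{-1/2}.$$

A constellation is called *reliable*, for given $p$ and $\sigma$, if a MAP detector has $\varepsilon_i\le\varepsilon_*$ for all $i$. This is always the case when $P^{\rm map}\le\varepsilon_*p_{\min}$.

For affinely independent points, any two MAP regions share a facet $\mathcal F_{ij}$. Its *boundary weight* is the surface integral

$$w_{ij}=\frac{\sigma^2}{\delta_{ij}}\int_{\mathcal F_{ij}}p_if(y|x_i)\,d\mathcal H^{N-1}(y)=w_{ji}>0. \tag{3}$$

## III. Second-Order Bounds

Moving the points of a constellation both shifts and rotates its decision boundaries. The regions then do not vary by Minkowski combinations, so the usual Brunn–Minkowski arguments do not apply to them one at a time. We use two bounds instead. The first concerns a single region with a smoothed boundary.

**Lemma 1.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Let $h:\mathbb R^n\to(0,1]$ be smooth and log-concave, and put $v=\int h\,d\gamma$. For every smooth $u$ with bounded first and second derivatives,

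$$\Big(\int(\Delta u-\langle z,\nabla u\rangle)\,h\,d\gamma\Big)^2\le 2v\ln\frac1v\int\big(\|\nabla^2u\|^2+\|\nabla u\|^2\big)h\,d\gamma. \tag{4}$$

*Proof:* See Appendix A.

The second bound treats all MAP regions together.

**Lemma 2.** Let $x_1(t),\dots,x_M(t)$ be smooth curves in $\mathbb R^M$ that are linearly independent for each $t$. Let $p_i(t)=e^{\theta_i(t)}$, with $\theta_i$ affine. These weights need not sum to one. Let $c_i(t)$ be the success probabilities of the corresponding MAP rule, and put $r_i=\sqrt{-\ln c_i}$. Then, with primes denoting derivatives in $t$,

$$2\sum_ip_ic_i\,r_ir_i''\ \ge\ -\frac1{\sigma^2}\sum_{i<j}w_{ij}\,\delta_{ij}\delta_{ij}''. \tag{5}$$

*Proof:* See Appendix B.

The right-hand side of (5) is nonnegative whenever all distances are concave in $t$. The next section gives the global form of this observation.

## IV. Convexity in the Gram Matrix

### A. Main Results

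**Theorem 1.** Fix $M\ge2$ and $\sigma>0$. Let $\mathcal X(t)$, $0\le t\le1$, be $M$-point constellations in any dimensions. Suppose that every distance $\delta_{ij}(t)$ is continuous and concave on $[0,1]$ and smooth on $(0,1)$. If $\varepsilon^0,\varepsilon^1\in[0,1)^M$ are achievable for $\mathcal X(0)$ and $\mathcal X(1)$, respectively, then $\mathcal X(t)$ has a detector with

$$\rho(\varepsilon_i)\le(1-t)\,\rho(\varepsilon_i^0)+t\,\rho(\varepsilon_i^1),\qquad i=1,\dots,M. \tag{6}$$

In particular, this holds along (1), and the set

$$\big\{(G,\rho(\varepsilon_1),\dots,\rho(\varepsilon_M)):\ G\succeq0,\ \varepsilon\in[0,1)^M\text{ is achievable for }G\big\}$$

is convex.

*Proof:* See Appendix C.

The four corollaries below are proved in Appendix D. The first holds at every SNR.

**Corollary 2.** For each $\varepsilon\in[0,1)^M$, the Gram matrices for which $\varepsilon$ is achievable form a convex set. Moreover, $\rho(P^{\rm mm}(G))$ is a convex function of $G$.

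The next two concern the MAP detector with an arbitrary input distribution.

**Corollary 3.** Fix $p$ and $\sigma$. If $G_0$ and $G_1$ are reliable, then

$$P^{\rm map}(G_t)\le(1-t)P^{\rm map}(G_0)+tP^{\rm map}(G_1). \tag{7}$$

Thus $\{G:P^{\rm map}(G)\le\varepsilon_*p_{\min}\}$ is a convex set, on which $P^{\rm map}$ is convex. Under any convex constraint on $G$, a local minimizer of $P^{\rm map}$ that lies in this set is a global minimizer.

**Corollary 4.** Let $\mathcal X$ be affinely independent, with $\sum_ip_ix_i=0$, average energy $E_{\rm s}$, and $P^{\rm map}\le\varepsilon_*p_{\min}$. Then $\mathcal X$ minimizes $P^{\rm map}$ among all $M$-point constellations of any dimension and average energy at most $E_{\rm s}$ if and only if

$$\frac{w_{ij}}{p_ip_j}\quad\text{has the same value for all }i\ne j. \tag{8}$$

For the last corollary, let $\mathcal X^1,\dots,\mathcal X^L$ be constellations in $\mathbb R^N$, each consisting of at least two points, all distinct. Their *sum* sends a tuple of symbols as $x^1_{i_1}+\dots+x^L_{i_L}$. Their *product* sends it as $(x^1_{i_1},\dots,x^L_{i_L})\in\mathbb R^{LN}$. In both cases the whole tuple must be detected.

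**Corollary 5.** At every SNR,

$$1-P^{\rm mm}(\text{sum})\ \le\ 1-P^{\rm mm}(\text{product})=\prod_{k=1}^L\big(1-P^{\rm mm}(\mathcal X^k)\big). \tag{9}$$

If the $L$ symbols are independent, and both the sum and the product are reliable, then also $P^{\rm map}(\text{sum})\ge P^{\rm map}(\text{product})$.

### B. Discussion

As $\sigma\to0$, the SEP is a constant times $Q(d/2\sigma)$, where $d$ is the minimum distance and $Q$ is the Gaussian tail function [2]. The leading design criterion is therefore $d^2$, which is concave in $G$. Theorem 1 shows that the convexity of this limiting problem persists at every SNR, provided that errors are accounted for symbol by symbol.

The freedom to retune the detector is used in an essential way. The rule that attains (6) is in general a MAP rule for other weights than those used at the endpoints. We make no such claim for the ML detector, except under symmetry as in Example 1.

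Corollary 5 applies to intersymbol interference, multiantenna transmission, and multiple access. Revealing the other symbols to the receiver bounds the left-hand side of (9) only by the smallest factor on the right. The corollary gives the full product.

The proof of Lemma 2 uses matrix-valued log-concavity, introduced by Raufi [11], in the real-variable form developed by Cordero-Erausquin [12]. We apply it to the Hessian of a smoothed MAP metric. The curvature computation is a real analogue of the semipositivity of the Fubini–Study metric.

Keeping the remainder term of a Bochner identity, in order to improve on log-concavity, follows Kolesnikov and Milman [13]. Lemma 1 bounds that remainder through Caffarelli's theorem [14] and the transport computation of [15]. Related second-variation and isoperimetric questions for Gaussian partitions are studied in [16]–[18]. There all cells are weighted by one measure, whereas here each region has its own Gaussian mean.

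### C. Examples

**Example 1 (power allocation).** Send a binary linear code of length $N$ with equally likely codewords, using the amplitudes $\pm\sqrt{s_k}$ in position $k$. The Gram matrix is linear in $s=(s_1,\dots,s_N)$. With ties broken uniformly, all codewords have the same ML error probability $P^{\rm ml}(s)$, which therefore equals $P^{\rm mm}$. By Corollary 2,

$$s\mapsto\sqrt{-\ln\big(1-P^{\rm ml}(s)\big)}\quad\text{is convex on }[0,\infty)^N.$$

Minimizing the exact word error probability over parallel Gaussian channels is thus a convex problem. Suppose further that the channels are identical and the code has a transitive automorphism group, as cyclic and Reed–Muller codes do. Averaging over the group shows that equal power is optimal at every SNR. △

**Example 2 (a biased source).** Let the $M=2^n$ symbols represent $n$ independent, identically distributed bits. Fix the average energy, leave the dimension free, and assume that the optimal SEP is at most $\varepsilon_*p_{\min}$. By Corollary 3, the optimal Gram matrices form a convex set. Average one of them over all permutations of the symbols that preserve Hamming weight. This gives an optimum in which $\delta_{ij}$, $i\ne j$, depends only on the weights of the two labels. At most $(n+1)(n+2)/2$ distances remain to be chosen. △

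**Example 3 (limits of the results).** Take $M$ equally likely orthogonal signals of amplitude $a$, with $\sigma=1$. Every conditional error probability equals $\Pr\{\max_{j\ge2}Z_j>a+Z_1\}$. Put $b=\sqrt{2\ln M}$ and $a^2=b^2+2bs$, so that $G$ is affine in $s$. As $M\to\infty$, we have $a-b\to s$, and $\max_{j\ge2}Z_j-b\to0$ in probability. The error probability therefore tends to $Q(s)$.

Since $Q$ is strictly concave for $s<0$, the constant $\varepsilon_*$ in the hypothesis of (7) cannot be replaced by a number above $1/2$. For $0<\alpha<1/2$, the function $(-\ln(1-Q(s)))^\alpha$ is unbounded and sublinear as $s\to-\infty$, so it is not convex. Hence the square root in Theorem 1 cannot be replaced by a smaller positive power.

Finally, for $M\ge7$ and low SNR, two antipodal points with $M-2$ points at the origin outperform the regular simplex of the same average energy [7]. The simplex has the average Gram matrix of all relabelings of this constellation. Without a restriction, $P^{\rm map}$ is therefore not even quasiconvex. △

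## V. Conclusions

Gram matrices and achievable conditional error probabilities are jointly convex on the scale $\rho$, at every SNR. For per-symbol and minimax criteria, this gives convex design problems under any convex constraint on the Gram matrix. The same holds for the MAP SEP with any input distribution, in the range $P^{\rm map}\le\varepsilon_*p_{\min}$.

We do not know whether $\rho$ can be replaced by $-Q^{-1}$, as Ehrhard's inequality [19] suggests. That would raise $\varepsilon_*$ to the best possible value $1/2$. Constraints on the rank of $G$, and the bit error probability, are not treated here.

## Appendix A: Proof of Lemma 1

Let $T$ be the Brenier map from $\gamma$ to $h\gamma/v$, that is, the gradient of a convex function that carries the first measure to the second. Since $h$ is log-concave, $T$ is 1-Lipschitz [14]. The change-of-variables formula holds almost everywhere [20] and reads

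$$\ln\frac{h(T(z))}{v}=\frac{\|T(z)\|^2-\|z\|^2}{2}-\ln\det\nabla T(z).$$

Almost everywhere, $\nabla T$ is symmetric with eigenvalues in $(0,1]$.

Take expectations under $\gamma$. Use $h\le1$, the identity $\mathbb E\langle T-z,z\rangle=\mathbb E\operatorname{tr}(\nabla T-I)$, and the bound $\lambda-1-\ln\lambda\ge(1-\lambda)^2/2$ on $(0,1]$. This gives

$$\mathbb E\big[\|T-z\|^2+\|I-\nabla T\|^2\big]\le2\ln(1/v). \tag{10}$$

Gaussian integration by parts for the Lipschitz field $\nabla u\circ T$ gives $\mathbb E\langle z,\nabla u(T)\rangle=\mathbb E\operatorname{tr}(\nabla^2u(T)\nabla T)$. Therefore

$$\frac1v\int(\Delta u-\langle z,\nabla u\rangle)h\,d\gamma=\mathbb E\big[\operatorname{tr}\big((I-\nabla T)\nabla^2u(T)\big)+\langle z-T,\nabla u(T)\rangle\big].$$

The Cauchy–Schwarz inequality and (10) yield (4). ∎

## Appendix B: Proof of Lemma 2

By scaling, take $\sigma=1$. Expectations are over $z\sim\gamma$ in $\mathbb R^M$, and $\nabla$ and $\partial_k$ act on $z$. The standard basis vectors are $e_i$. We work at a fixed value of $t$.

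*Step 1: Smoothing.* Put $\ell_i=\theta_i+\langle x_i,z\rangle-\|x_i\|^2/2$. Then $F=\mathbb E\max_ie^{\ell_i}$ and

$$m_i:=\frac{\partial F}{\partial\theta_i}=p_ic_i,\qquad F=\sum_im_i,\qquad \frac{\partial m_i}{\partial\theta_j}=-w_{ij}\quad(j\ne i). \tag{11}$$

The last identity holds because increasing $\theta_j$ moves $\mathcal F_{ij}$ into region $i$ at speed $1/\delta_{ij}$.

For $\beta>1$, define

$$S=\Big(\sum_ie^{\beta\ell_i}\Big)^{1/\beta},\qquad \pi_i=\frac{e^{\beta\ell_i}}{S^\beta},\qquad C=\operatorname{diag}\pi-\pi\pi^{\mathsf T}.$$

The covariance matrix $C$ has the representations

$$C=\sum_i\pi_i(e_i-\pi)(e_i-\pi)^{\mathsf T}=\sum_{i<j}\pi_i\pi_j(e_i-e_j)(e_i-e_j)^{\mathsf T}. \tag{12}$$

As a function of $\ell$, $S$ has gradient $S\pi$ and positive definite Hessian

$$H=S\big(\operatorname{diag}\pi+(\beta-1)C\big). \tag{13}$$

Let $F_\beta=\mathbb ES$. The vector $\ell$ has a nondegenerate Gaussian density that depends smoothly on $(\theta,x)$, and $1\le S/\max_ie^{\ell_i}\le M^{1/\beta}$. Differentiating this density shows that $F$ is smooth, and that every derivative of $F_\beta$ converges to that of $F$ as $\beta\to\infty$. In particular,

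$$m_i^\beta:=\mathbb E[S\pi_i]\to m_i,\qquad w_{ij}^\beta:=(\beta-1)\mathbb E[S\pi_i\pi_j]\to w_{ij},$$

$$\tau_i^\beta:=(m_i^\beta)'/m_i^\beta\ \to\ \tau_i:=m_i'/m_i=\theta_i'-2r_ir_i'.$$

*Step 2: The second derivative.* For functions $U,V:\mathbb R^M\to\mathbb R^M$, write $(U,V)_H=\mathbb E[U^{\mathsf T}HV]$. Also write $\|\nabla U\|_H^2=\sum_k\|\partial_kU\|_H^2$ and $\|\nabla^2U\|_H^2=\sum_{k,l}\|\partial_k\partial_lU\|_H^2$.

From now on, $V$ is the affine function with components

$$V_i=\ell_i'=\theta_i'+\langle x_i',z-x_i\rangle.$$

Then $(m^\beta)'=\mathbb E[HV]$ and $\ell_i''=\langle x_i'',z-x_i\rangle-\|x_i'\|^2$. Gaussian integration by parts, (12), and (13) give

$$\mathbb E[S\pi_i(z-x_i)]=\sum_{j\ne i}w_{ij}^\beta(x_i-x_j),$$

$$\|\nabla V\|_H^2=\sum_im_i^\beta\|x_i'\|^2+\sum_{i<j}w_{ij}^\beta\|x_i'-x_j'\|^2.$$

Insert these in $F_\beta'=\sum_i\mathbb E[S\pi_iV_i]$ and $F_\beta''=\|V\|_H^2+\sum_i\mathbb E[S\pi_i\ell_i'']$. We obtain

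$$F_\beta'=\sum_im_i^\beta\theta_i'+\sum_{i<j}w_{ij}^\beta\delta_{ij}\delta_{ij}', \tag{14}$$

$$F_\beta''=\|V\|_H^2-\|\nabla V\|_H^2+\sum_{i<j}w_{ij}^\beta\big(\delta_{ij}'^2+\delta_{ij}\delta_{ij}''\big).$$

On the other hand, $m_i=e^{\theta_i-r_i^2}$ and $\theta_i''=0$, so $F''=\sum_im_i(\tau_i^2-2r_i'^2-2r_ir_i'')$. It follows that

$$A_\beta:=\sum_im_i^\beta(\tau_i^\beta)^2-\|V\|_H^2+\|\nabla V\|_H^2$$

converges to

$$A=2\sum_im_i\big(r_i'^2+r_ir_i''\big)+\sum_{i<j}w_{ij}\big(\delta_{ij}'^2+\delta_{ij}\delta_{ij}''\big).$$

Thus (5) is equivalent to

$$A\ge2\sum_im_ir_i'^2+\sum_{i<j}w_{ij}\delta_{ij}'^2. \tag{15}$$

*Step 3: A Bochner identity.* For $a,b\in\mathbb R^M$, write $\bar a=\sum_i\pi_ia_i$ and $C(a,b)=a^{\mathsf T}Cb$. Let $D_\xi$ denote differentiation in $\ell$ along $\xi$. Then

$$D_\xi S=S\bar\xi,\qquad D_\xi\bar a=\beta C(a,\xi),\qquad a^{\mathsf T}Hb=S\big(\bar a\bar b+\beta C(a,b)\big).$$

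We claim that $H^{-1}(D_aH)b=\Gamma(a,b)$, where

$$\Gamma(a,b)_i=a_ib_i+(\beta-1)(a_i-\bar a)(b_i-\bar b). \tag{16}$$

Indeed, $D_a(\xi^{\mathsf T}Hb)$ and $\xi^{\mathsf T}H\Gamma(a,b)$ both equal $S$ times

$$\bar a\bar b\bar\xi+\beta\big(\bar aC(b,\xi)+\bar bC(a,\xi)+\bar\xi C(a,b)\big)+\beta^2\sum_i\pi_i(a_i-\bar a)(b_i-\bar b)(\xi_i-\bar\xi).$$

Differentiating (16) gives

$$-\zeta^{\mathsf T}H\,D_\xi\Gamma(a,b)=\beta^2(\beta-1)S\big[C(a,\xi)C(b,\zeta)+C(b,\xi)C(a,\zeta)\big]. \tag{17}$$

Let $a^k=\partial_k\ell$ be the vector of the $k$th coordinates of the points. Put $\Gamma_k=H^{-1}\partial_kH=\Gamma(a^k,\cdot)$. The operator $\mathcal D_k=\partial_k+\Gamma_k-z_k$ is the negative adjoint of $\partial_k$ for $(\cdot,\cdot)_H$. Define $\mathcal L=\sum_k\mathcal D_k\partial_k$.

For smooth, compactly supported $U$, set

$$K_{ij}=\tfrac12\big(\langle x_i,\nabla U_j\rangle+\langle x_j,\nabla U_i\rangle\big),\qquad \kappa=\|C^{1/2}KC^{1/2}\|.$$

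By (16),

$$(\mathcal LU)_i=L_iU_i+(\beta-1)(e_i-\pi)^{\mathsf T}K(e_i-\pi),\qquad L_i:=\Delta-\langle z-x_i,\nabla\rangle. \tag{18}$$

The commutator $\partial_l\mathcal D_k-\mathcal D_k\partial_l$ equals $\partial_l\Gamma_k-\mathbf 1_{\{k=l\}}I$. Two integrations by parts, as in [12, Fact 8], give

$$\|\mathcal LU\|_H^2=\|\nabla^2U\|_H^2+\|\nabla U\|_H^2-\sum_{k,l}\big((\partial_l\Gamma_k)\partial_kU,\partial_lU\big)_H.$$

Apply (17) with $(a,b,\xi,\zeta)=(a^k,\partial_kU,a^l,\partial_lU)$. The matrix $\tilde K=\sum_ka^k(\partial_kU)^{\mathsf T}$ has symmetric part $K$. The brackets in (17) therefore sum to

$$\operatorname{tr}(C\tilde KC\tilde K^{\mathsf T})+\operatorname{tr}(C\tilde KC\tilde K)=2\kappa^2.$$

Now put $u=U+V$. Since $\nabla^2V=0$ and $(\mathcal LU,V)_H=-\sum_k(\partial_kU,\partial_kV)_H$, we arrive at

$$\|\mathcal LU-V\|_H^2-\|V\|_H^2+\|\nabla V\|_H^2=\|\nabla^2u\|_H^2+\|\nabla u\|_H^2+2\beta^2(\beta-1)\mathbb E[S\kappa^2]. \tag{19}$$

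*Step 4: Choice of $U$.* The functions $\mathcal LU$ are dense in the $H$-orthogonal complement of the constant vectors [12, Fact 9]. To see this, let $\Phi$ have finite $H$-norm and be orthogonal to all of them. Then $\mathcal L\Phi=0$ weakly, so $\Phi$ is smooth by elliptic regularity. Testing against $\chi^2\Phi$, with $\chi$ a cutoff function, gives $\|\chi\nabla\Phi\|_H\le2\sup\|\nabla\chi\|\,\|\Phi\|_H$. Letting $\chi\to1$ with $\sup\|\nabla\chi\|\to0$ shows that $\Phi$ is constant.

Define the bounded function $W$ by

$$W_i=\tau_i^\beta+\Big(1-\frac1\beta\Big)\sum_j\pi_j(\tau_j^\beta-\tau_i^\beta).$$

By (13), $(HW)_i=S\pi_i\tau_i^\beta$. Hence $\mathbb E[HW]=(m^\beta)'=\mathbb E[HV]$, so $V-W$ is orthogonal to the constants. Moreover,

$$\|W\|_H^2\le\sum_im_i^\beta(\tau_i^\beta)^2,\qquad \mathbb E[S\pi_iW_i]=m_i^\beta\tau_i^\beta+\frac1\beta\sum_{j\ne i}w_{ij}^\beta(\tau_j^\beta-\tau_i^\beta)\to m_i\tau_i. \tag{20}$$

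The inequality follows from $H\succeq S\operatorname{diag}\pi$.

For each $\beta$, choose $U$ so that $R=\mathcal LU-V+W$ satisfies $\|R\|_H\le1/\beta$. By (19) and (20), as $\beta\to\infty$,

$$\|\nabla^2u\|_H^2+\|\nabla u\|_H^2+2\beta^2(\beta-1)\mathbb E[S\kappa^2]\le A+o(1). \tag{21}$$

In particular, the Cauchy–Schwarz inequality gives

$$(\beta-1)\mathbb E[S\kappa]=O(\beta^{-1/2}). \tag{22}$$

If $\xi\xi^{\mathsf T}\preceq C$, then $|\xi^{\mathsf T}K\xi|\le\kappa$. With $k_{ij}=(e_i-e_j)^{\mathsf T}K(e_i-e_j)$, (12) thus implies

$$\pi_i\big|(e_i-\pi)^{\mathsf T}K(e_i-\pi)\big|\le\kappa,\qquad \pi_i\pi_j|k_{ij}|\le\kappa. \tag{23}$$

*Step 5: Boundaries and regions.* By (12) and (13), the left-hand side of (21) is at least $\sum_iI_i+\sum_{i<j}I_{ij}$, where

$$I_i=\mathbb E\big[S\pi_i(\|\nabla^2u_i\|^2+\|\nabla u_i\|^2)\big],\qquad I_{ij}=(\beta-1)\mathbb E\big[S\pi_i\pi_j\|\nabla u_i-\nabla u_j\|^2\big].$$

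For the boundary terms, $\langle x_i-x_j,\nabla u_i-\nabla u_j\rangle=\delta_{ij}\delta_{ij}'+k_{ij}$. Therefore

$$\|\nabla u_i-\nabla u_j\|^2\ge\delta_{ij}'^2-2|\delta_{ij}'|\,|k_{ij}|/\delta_{ij}.$$

By (22) and (23), $I_{ij}\ge w_{ij}\delta_{ij}'^2-o(1)$.

For the region terms, $L_iV_i=\theta_i'-V_i$, so (18) gives

$$L_iu_i=\theta_i'-W_i+R_i-(\beta-1)(e_i-\pi)^{\mathsf T}K(e_i-\pi).$$

We have $\mathbb E[S\pi_i|R_i|]\le(m_i^\beta)^{1/2}\|R\|_H$. Together with (20), (22), and (23), this yields

$$\mathbb E[S\pi_iL_iu_i]\to m_i(\theta_i'-\tau_i)=2m_ir_ir_i'.$$

Since $S\pi_i=e^{\ell_i}\pi_i^{1-1/\beta}$, the measure $S\pi_i\,d\gamma$ has density $p_ih$ with respect to $\mathcal N(x_i,I)$, where $h=\pi_i^{1-1/\beta}$. This function is log-concave, takes values in $(0,1]$, and has integral $m_i^\beta/p_i\to e^{-r_i^2}$ under $\mathcal N(x_i,I)$. Lemma 1, translated by $x_i$, gives

$$I_i\ge\frac{(\mathbb E[S\pi_iL_iu_i])^2}{2m_i^\beta\ln(p_i/m_i^\beta)}\ \to\ 2m_ir_i'^2.$$

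Inserting both estimates in (21) and letting $\beta\to\infty$ proves (15). ∎

## Appendix C: Proof of Theorem 1

*Step 1: Reduction to independent points.* For $\eta>0$, let $D_\eta(t)$ have zero diagonal and off-diagonal entries

$$(\delta_{ij}+\eta)^2=\delta_{ij}^2+2\eta\delta_{ij}+\eta^2.$$

Square roots of Euclidean distances are again Euclidean distances [21]. Each of the three terms therefore gives a squared Euclidean distance matrix, and the last is that of a regular simplex. So $D_\eta(t)$ is realized by appending coordinates to $\mathcal X(t)$. This preserves achievability and makes the points affinely independent.

With $J=I-\mathbf 1\mathbf 1^{\mathsf T}/M$, the columns of

$$\big(-\tfrac12JD_\eta(t)J+\mathbf 1\mathbf 1^{\mathsf T}\big)^{1/2} \tag{24}$$

are linearly independent and have the concave distances $\delta_{ij}(t)+\eta$. They are continuous on $[0,1]$ and smooth on $(0,1)$. It suffices to prove (6) for these points, because (2) allows $\eta\to0$ afterwards.

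*Step 2: Description of the boundary.* For $t\in(0,1)$ and $r\in\mathbb R^M$, consider the success vectors

$$\big(e^{-(r_i+s)^2}\big)_i,\qquad s>-\min_ir_i.$$

They decrease in $s$ and are achievable for large $s$. They are not achievable near the left endpoint. Otherwise their limit, with one entry equal to one and the others positive, would be achievable, although the conditional output laws have the same null sets. Let $\Psi(t,r)$ be the least achievable $s$. Then

$$\Psi(t,r+s\mathbf 1)=\Psi(t,r)-s. \tag{25}$$

For $r\in(0,\infty)^M$, the vector $(e^{-r_i^2})_i$ is achievable exactly when $\Psi(t,r)\le0$.

The success vector at $s=\Psi(t,r)$ lies in $(0,1)^M$ and on the boundary of the achievable set. It therefore maximizes $\sum_ip_ic_i$ for some nonzero $p\ge0$. Every $p_i$ is positive, since a maximizing detector almost never outputs a symbol of zero weight. Ties have probability zero, so this is the success vector of the MAP rule with $\theta=\ln p$.

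Write $r(t,\theta)$ for the vector $(\sqrt{-\ln c_i})_i$ of the MAP rule. It is smooth by Step 1 of Appendix B. No detector improves on a MAP rule in every coordinate, so

$$\Psi(t,r(t,\theta))=0\qquad\text{for all }t,\theta. \tag{26}$$

We have also shown that the map

$$(t,\theta,s)\mapsto\big(t,\,r(t,\theta)-s\mathbf 1\big),\qquad \theta\perp\mathbf 1, \tag{27}$$

is onto $(0,1)\times\mathbb R^M$.

At fixed $t$, (11) and the invariance of $c$ under $\theta\mapsto\theta+s\mathbf 1$ give

$$p_i\,dc_i=\sum_{j\ne i}w_{ij}(d\theta_i-d\theta_j).$$

All $w_{ij}$ are positive. Hence $d\theta\mapsto dr$ maps $\mathbf 1^\perp$ bijectively onto the hyperplane $\sum_i\lambda_i\,dr_i=0$, where $\lambda_i=p_ic_ir_i>0$. This hyperplane does not contain $\mathbf 1$, so (27) is a local diffeomorphism. By (25) and (26), $\Psi$ is the $s$-coordinate of its local inverse. Thus $\Psi$ is smooth, and $\nabla_r\Psi=-\lambda/\sum_i\lambda_i$ on the surface (26).

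*Step 3: Convexity.* Differentiate (26) twice along an arbitrary straight line in $(t,\theta)$. Along this line the distances are concave and $\theta$ is affine. With $\xi=(t',r')$, Lemma 2 gives

$$\xi^{\mathsf T}(\nabla^2\Psi)\xi=\frac{\sum_i\lambda_ir_i''}{\sum_i\lambda_i}\ge0.$$

These vectors $\xi$ fill a hyperplane complementary to $(0,\mathbf 1)$. By (25), the vector $(0,\mathbf 1)$ lies in the kernel of $\nabla^2\Psi$, and $\nabla^2\Psi$ is constant in that direction. Hence $\Psi$ is convex on $(0,1)\times\mathbb R^M$. Its sublevel set $\{\Psi\le0\}$ is then convex. This proves the assertion between any two interior times, for success vectors in $(0,1)^M$.

For the endpoints, multiply the success vectors $c^0$ and $c^1$ by some $q\in(0,1)$. On probability vectors, $F\ge1/M$, and $F$ is uniformly continuous in $(t,p)$. By (2), $qc^0$ is achievable for $t$ near $0$, and $qc^1$ for $t$ near $1$. Apply the interior result, let the two times tend to $0$ and $1$, and then let $q\to1$. This proves (6).

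Finally, along (1) each $\delta_{ij}(t)$ is the square root of a nonnegative affine function, so it satisfies the hypotheses. ∎

## Appendix D: Proofs of Corollaries 2–5

*Corollary 2.* For the first claim, take $\varepsilon^0=\varepsilon^1$ in (6). For the second, take $\varepsilon^k=P^{\rm mm}(G_k)\mathbf 1$, noting that $P^{\rm mm}\le1-1/M$.

*Corollary 3.* The function $r\mapsto1-e^{-r^2}$ is increasing and convex on $[0,1/\sqrt2]=[0,\rho(\varepsilon_*)]$. Applied to the two MAP error vectors, (6) therefore gives a detector for $G_t$ with $\varepsilon_i\le(1-t)\varepsilon_i^0+t\varepsilon_i^1$. The MAP detector does at least as well on average, which proves (7).

If $P^{\rm map}(G_0)\le\varepsilon_*p_{\min}$ and a feasible $G_1$ has a smaller SEP, then both are reliable. By (7), $G_0$ is not a local minimizer.

*Corollary 4.* The least average energy over all translates of a constellation is $\sum_{i<j}p_ip_j\delta_{ij}^2$, attained at zero mean. Near an affinely independent constellation, the squared distances can be varied freely, and (24) with $\eta=0$ realizes them smoothly. The limit of (14) gives

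$$\frac{\partial P^{\rm map}}{\partial(\delta_{ij}^2)}=-\frac{w_{ij}}{2\sigma^2}.$$

Condition (8) is thus the Lagrange condition, and is necessary.

Conversely, assume (8), and let $G_0$ be the Gram matrix of $\mathcal X$. If $G_1$ has average energy at most $E_{\rm s}$, then $\sum_{i<j}p_ip_j\delta_{ij}^2$ does not increase along (1). By (8), the derivative of $P^{\rm map}(G_t)$ at $t=0$ is nonnegative. If $G_1$ had a smaller SEP, it would be reliable, and (7) would make this derivative negative.

*Corollary 5.* Take $\sigma=1$. Let $x_i\in\mathbb R^{LN}$ be the points of the product, with Gram matrix $G_0$, and let $G_1$ be the Gram matrix of the sum. Let $B$ have zero $N\times N$ blocks on the diagonal and identity blocks elsewhere. Then $G_t$ is realized by the points $(I+tB)^{1/2}x_i$. For a product distribution $p$,

$$F_t(p)=\mathbb E\max_ip_i\exp\Big(\langle(I+tB)^{1/2}x_i,z\rangle-\tfrac12\langle x_i,(I+tB)x_i\rangle\Big).$$

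At $t=0$, the maximum factors as $\prod_kg_k(z^k)$ over the $L$ blocks of $z$. The maximizing point $\hat x$ is almost surely unique, and its $k$th block depends only on $z^k$. Dominated convergence gives

$$\frac{d}{dt}F_t(p)\Big|_{t=0}=\frac12\sum_{k\ne l}\mathbb E\Big[\langle\hat x^k,z^l-\hat x^l\rangle\prod_jg_j(z^j)\Big].$$

Since $\nabla g_l=g_l\hat x^l$ almost everywhere, Gaussian integration by parts gives $\mathbb E[g_l(z^l)(z^l-\hat x^l)]=0$. By independence of the blocks, the derivative vanishes. Together with (7), this proves the MAP statement.

For (9), choose each factor of $p$ to minimize $F$ for its own constellation. Then $F_0(p)=\prod_k(1-P^{\rm mm}(\mathcal X^k))$. Separate minimax detectors attain this value, which proves the equality in (9). Moreover,

$$1-P^{\rm mm}(G_t)\le F_t(p)=1-P^{\rm mm}(G_0)+o(t).$$

As $0<P^{\rm mm}(G_0)<1$, the convex function $\rho(P^{\rm mm}(G_t))$ has a nonnegative right derivative at $0$. Its value at $t=1$ is therefore at least its value at $t=0$. ∎
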